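# Principal Explanations in Second-Order Term-Rewriting Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Laird and Gamble proved that a computation of a first-order typed-term rewriting system has a most general generalization along its path. Their proof depends on most general unifiers, and the rule it produces retains the location of every rewrite.

We remove both limitations. Every computation of a second-order rewriting system with binders has a most general generalization, in which subterms, bodies of abstractions and contexts of redexes may all become variables. It is unique up to renaming and computable in polynomial time, although the underlying unification problem is undecidable. Generality is measured by substitutions that neither collapse a variable to an argument nor discard an argument. All first-order substitutions qualify, and the theorem fails if either condition is dropped.

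For left-linear systems, the number of symbols on the left side of the learned rule is bounded in terms of the rules used, however large the example. For $n$ steps of $\beta$-reduction the bound is $5n+1$.

## Introduction

Explanation-based generalization [15] turns one successful computation into a rule that does the same work on other inputs. Laird and Gamble [11, 12] formulated it for term rewriting as the algorithm AL-1. Their main theorem [11, Theorem 39] says that AL-1 finds the most general configuration that subsumes the example and can be rewritten by the same rules at the same locations.

Consider the program

$$double(X)\to plus(X,X),\qquad pred(succ(Y))\to Y.$$

Start from $double(succ^k(pred(succ(0))))$ with $k\ge1$. Apply the first rule, and then apply the second rule in the left copy of the argument. AL-1 generalizes $0$, but it must keep the $k$ occurrences of $succ$ that lead to the second redex. It therefore learns a different rule for every $k$. One rule accounts for all these examples:

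$$double(K(pred(succ(U))))\ \to\ plus\big(K(U),\,K(pred(succ(U)))\big).\tag{1}$$

Here $K$ stands for a context.

This is the first of three limitations of the first-order theorem.

- *Locations.* Each learned rule spells out the route to each redex.
- *Binding.* In [11], $\beta$-reduction is an infinite family of first-order rules, each of which fixes where the bound variable occurs.
- *Unification.* The proof needs unique most general unifiers. The theorem is shown in [11] to fail for string patterns, and it is suggested there that the unifiers be recorded with the example.

Variables such as $K$ address the first two limitations, but they make the third worse. The equations linking consecutive steps become second-order. Their solvability is undecidable [7], and even $K(g(0))=g(K(0))$ has infinitely many incomparable solutions.

We show that the example always selects exactly one maximally general solution. Call a substitution *proper* if it neither collapses a variable to one of its arguments nor discards an argument. Our results are as follows.

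- *Generality.* Every computation has a proper generalization of which all its other proper generalizations are proper instances. An algorithm, AL-P, finds it in polynomial time (Theorem 19). Rules may bind names, copy or erase subterms, repeat variables on the left, and introduce variables on the right. The rule found by AL-1 is always an instance of the rule found by AL-P.
- *Size.* For left-linear rules, the number of symbols on the learned left side has a bound that depends only on the sequence of rules (Theorem 24). In the first-order left-linear case, each such sequence gives only finitely many learned rules.
- *Sharpness.* Neither condition in the definition of "proper" can be dropped (Theorem 27).

The closest earlier theorem concerns words. Lentin [13] proved that each solution of a word equation is a non-erasing instance of a unique principal solution; see [9, Theorem 1] for systems of equations. Theorem 13 extends this to trees with binders and with variables that may copy their arguments. We follow the plan of the proof for words, in which the given solution dictates how each clash is resolved. With copying, one must also decide which parts of a solution are copies of one argument and which merely look alike. The main new step, Lemma 12, shows that all proper generalizations of the solution agree on this decision.

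Higher-order explanation-based generalization was developed by Donat and Wallen [5] and by Dietzen and Pfenning [4], using higher-order unification. Boy de la Tour and Peltier [3] lift a proof to a second-order constraint with a known solution and then generalize that solution; see also [2]. We use the same two stages. To our knowledge, none of these works proves that there is a greatest generalization. Behr [1, Theorem 2] obtains unique minimal derivation traces for linear rules in graph rewriting. Field and Tip [6] trace which parts of a first-order term a reduction depends on, and we use that idea for Theorem 24. Hasker [8] excluded discarded arguments in second-order anti-unification.

We first define terms and prove the theorem on equations. We then define computations, present AL-P, and bound the size of its output. The counterexamples come last.

## Typed Terms with Binding

**Notation.** Fix a set of sorts. A *valence* consists of a list of sorts, for the names to be bound, and a result sort. An *arity* consists of a list of valences and a result sort. We have *names* $z,w,\dots$ of each sort and *parameters* $x,y,e,\dots$ of each valence. A *symbol* has an arity and is either a *constant* or a *variable*. Variables are written in capitals. There are infinitely many names, parameters and variables of each kind. All constructions respect sorts. ∎

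**Definition 1** *Terms* are given by

$$t\ ::=\ z\ \mid\ x(\bar z)\ \mid\ f(\bar z_1.t_1,\dots,\bar z_m.t_m),$$

where $f$ is a symbol and each list $\bar z$ or $\bar z_i$ consists of distinct names. The *abstraction* $\bar z_i.t_i$ binds $\bar z_i$ in $t_i$. Empty lists are omitted, and terms are identified up to renaming of bound names.

A term $x(\bar z)$ is a *hole*. Names and holes are *trivial* terms, and they have no subterms other than themselves. A *node* is an occurrence of a subterm. We write $|t|$ for the number of symbol occurrences in $t$. A *configuration* is a term with no holes and no free names. ∎

Suppose that the parameters of $u$ are among $x_1,\dots,x_m$. Let $\mathbf a=(\bar z_1.t_1,\dots,\bar z_m.t_m)$ have no free name in common with $u$. The *filling* $u[\mathbf a]$ replaces each hole $x_i(\bar w)$ by $t_i$ with $\bar z_i$ renamed to $\bar w$. Bound names are chosen so that no free name of $\mathbf a$ is captured.

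**Example 2** We use three families of languages.

[FO] First-order terms have no names. The parse trees of a typed-term grammar [11] are of this kind: productions act as constants, and tree variables act as variables without arguments.

[LC] Lambda terms are built from $app(t,u)$ and $lam(z.t)$, which we write $t\cdot u$ and $\lambda z.t$.

[EFS] In an elementary formal system, letters are unary constants and string variables are unary variables. The pattern $aXb$ is the term $a(X(b(end)))$. ∎

**Definition 3** (*Substitution*) A *body* for a symbol with $m$ arguments is a term without free names whose parameters are among a designated list $x_1,\dots,x_m$. The choice of letters for this list is immaterial. The body is *proper* if it is non-trivial and contains every $x_i$.

A *substitution* $\theta$ assigns bodies $\theta(F)$ to finitely many variables. For every other symbol $f$, put $\theta(f)=f(\bar z_1.x_1(\bar z_1),\dots,\bar z_m.x_m(\bar z_m))$. The substitution fixes trivial terms, passes under binders, and satisfies

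$$\theta(f(\mathbf a))=\theta(f)[\theta\mathbf a].$$

It is *proper* if all its bodies are proper. Composition is given by $(\theta\mu)(F)=\theta(\mu(F))$. ∎

A proper body may repeat a parameter. Every body for a variable without arguments is proper. In EFS, the proper bodies built from letters are the non-empty strings.

Our terms are long normal forms of the simply typed lambda calculus, and a body is a pattern in its parameters in the sense of Miller [14]. Filling and substitution are ordinary substitution followed by normalization. The usual laws therefore hold: both operations commute with permutations of names, and

$$(\theta\mu)t=\theta(\mu t),\qquad \theta(u[\mathbf a])=(\theta u)[\theta\mathbf a].$$

**Lemma 4** Let $\theta$ be a proper substitution and $b$ a proper body.

1. The terms $t$ and $\theta t$ have the same free names and the same parameters. If $t$ has root symbol $f$, then $\theta t$ has the root symbol of $\theta(f)$. In particular, if $\theta t$ is trivial, then $\theta t=t$.
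2. Applying $\theta$ does not decrease the number of nodes, of symbol occurrences, or of occurrences of any constant.
3. If $b[\mathbf a]=b[\mathbf c]$, then $\mathbf a=\mathbf c$.

PROOF: The term $b[\bar z_1.t_1,\dots,\bar z_m.t_m]$ has the root symbol of $b$ and contains at least one copy of each $t_i$. In that copy only $\bar z_i$ is renamed, and it is renamed to distinct fresh names. This gives (3). Since $b$ has no free names, (1) and (2) follow by induction on $t$. ∎

By (1), $\theta b$ is proper. Hence proper substitutions are closed under composition.

**Definition 5** For finite lists $T,T'$ of configurations, write $T\sqsupseteq T'$ if $\theta T=T'$ for some proper $\theta$. We call $T$ a *proper generalization* of $T'$, and $T'$ a *proper instance* of $T$. The lists are *variants* if they differ only by a bijective renaming of variables, where the renaming may reorder the arguments of a variable and the names bound in each argument. ∎

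**Lemma 6** If $T\sqsupseteq T'$ and $T'\sqsupseteq T$, then $T$ and $T'$ are variants.

PROOF: Let $\theta T=T'$ and $\theta'T'=T$, with $\theta,\theta'$ proper. By Lemma 4(2), the lists have equally many nodes. Let $F$ occur in $T$. If $\theta(F)$ repeated a parameter, or had two nodes other than holes, then $\theta$ would increase the number of nodes of $T$. Thus

$$\theta(F)=g(\bar w_1.x_{i_1}(\bar v_1),\dots,\bar w_m.x_{i_m}(\bar v_m)),$$

where $i_1,\dots,i_m$ is a permutation and $\bar v_j$ is drawn from $\bar w_j$. The same holds for $\theta'$.

Substitutions of this form cannot decrease the total length of the binder lists. That total is therefore the same in $T$ and $T'$, so each $\bar v_j$ is a reordering of $\bar w_j$. The numbers of constant occurrences also agree, so $g$ is a variable. Finally, $F\mapsto g$ maps the variables of $T$ onto those of $T'$, and $\theta'$ gives a surjection in the other direction. Both maps are therefore bijections. ∎

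## Principal Solutions of Equations

We need two operations on terms. The first hides a term behind a new variable. The second extracts the common top of two bodies. We show that both commute with proper substitutions, so that performing them on an example tells us their outcome on every proper generalization of it.

### The Abstraction Operation

**Definition 7** The *interface* of a non-trivial term $u$ is the set of the following abstractions:

- each free name $z$ of $u$ that occurs as a subterm;
- for each occurrence of a hole $x(\bar v)$, the abstraction $\bar w.x(\bar v)$, where $\bar w$ is the sublist of $\bar v$ consisting of names bound within $u$.

List the interface without repetition as $\mathbf a=(a_1,\dots,a_k)$. Replace each occurrence that gave rise to $a_j$ by a new hole $e_j(\bar w)$, with $\bar w$ empty in the first case. The result is a proper body $b$ with $u=b[\mathbf a]$. Put

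$$Abs(u)=K(\mathbf a),$$

where $K$ is a fresh variable. We call $b$ the *value* of $K$. For trivial $u$, put $Abs(u)=u$; no variable is created. ∎

For instance, $u=g(z,\lambda w.x(w,z),z)$ gives $K(z,\ w.x(w,z))$, with value $g(e_1,\lambda w.e_2(w),e_1)$. The terms $u$ and $Abs(u)$ always have the same free names and parameters.

**Lemma 8** Let $\theta u'=u$, with $\theta$ proper. If $u$ is trivial, then $u'=Abs(u)$. Otherwise, in the notation of Definition 7, there is a proper body $b'$ with $u'=b'[\mathbf a]$ and $\theta b'=b$.

PROOF: The trivial case is Lemma 4(1). Otherwise $u'$ is non-trivial, and Definition 7 gives a decomposition $u'=b'[\mathbf a']$. The members of $\mathbf a'$ contain no symbols. Hence $u=d[\mathbf a']$, where $d=\theta b'$ is proper.

Since $d$ has no free names, the holes and free-name subterms of $d[\mathbf a']$ are exactly the copies inserted at the holes of $d$. A copy inserted at $e_j(\bar w)$ contributes $a'_j$ to the interface, and its list of bound names is $\bar w$. Every $e_j$ occurs in $d$. So $\mathbf a'$ lists the interface of $u$, and we may order it so that $\mathbf a'=\mathbf a$. The replacement in Definition 7 then turns $d[\mathbf a]$ back into $d$. Therefore $d=b$. ∎

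### The Overlay Operation

**Definition 9** Let $b,d$ be proper bodies with disjoint lists of parameters. They are *compatible* if $b[\mathbf a]=d[\mathbf c]$ for some lists $\mathbf a,\mathbf c$ without holes.

Descend through compatible bodies simultaneously, using the same bound names, and stop wherever either has a hole. The stopping locations form the *frontier*. At all other locations visited, the bodies have the same symbol or the same name. Each frontier location gives a pair $(u,v)$ of subterms, at least one of which is a hole.

Call two pairs *similar* if one permutation of names carries the first pair to the second. Choose representatives $(u_l,v_l)$, $1\le l\le k$, of the similarity classes of frontier pairs. Let $\bar z_l$ list the names free in $u_l$ or $v_l$. Each frontier pair is obtained from a unique representative $(u_l,v_l)$ by renaming $\bar z_l$ to a unique list $\bar w$. Put the hole $e_l(\bar w)$ at its location.

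This turns the common top of $b$ and $d$ into a proper body $h$ such that

$$b=h[\bar z_1.u_1,\dots,\bar z_k.u_k],\qquad d=h[\bar z_1.v_1,\dots,\bar z_k.v_k].\tag{2}$$

We call $(h;\bar z_l,u_l,v_l)_{l\le k}$ an *overlay* of $b$ and $d$. Regarding $\bar z_l$ as bound, it is unique up to the order of the classes and the order within each $\bar z_l$. ∎

This construction is anti-unification [17, 18], in the form for patterns due to Pfenning [16].

**Example 10** [LC] Let $D=\lambda w.pair(w,w)$. The bodies $g(x\cdot0,x,x)$ and $g(y,D,D)$ are compatible: fill $x$ with $D$ and $y$ with $D\cdot0$. Their overlay has $h=g(e_1,e_2,e_2)$ and the pairs $(x\cdot0,\,y)$ and $(x,\,D)$. ∎

Anti-unification does not in general commute with substitution, because a substitution can make different pairs equal. For compatible bodies, the next lemma rules this out.

**Lemma 11** If $u[\mathbf a]=u'[\mathbf a]$, and $\theta u=\theta u'$ for some proper $\theta$, then $u=u'$.

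PROOF: We use induction on $u$. If either term is trivial, the second equation and Lemma 4(1) give the claim.

Otherwise the first equation shows that the root symbols agree. Write $u=f(\bar z_i.u_i)_i$ and $u'=f(\bar z_i.u'_i)_i$, with the $\bar z_i$ fresh for $\mathbf a$. The first equation gives $u_i[\mathbf a]=u'_i[\mathbf a]$. The second reads

$$\theta(f)[\bar z_i.\theta u_i]_i=\theta(f)[\bar z_i.\theta u'_i]_i,$$

so $\theta u_i=\theta u'_i$ by Lemma 4(3). By induction, $u_i=u'_i$ for every $i$. ∎

**Lemma 12** Let $(h;\bar z_l,u_l,v_l)_{l\le k}$ be an overlay of compatible bodies $b,d$, and let $\theta$ be proper. Then $(\theta h;\bar z_l,\theta u_l,\theta v_l)_{l\le k}$ is an overlay of $\theta b,\theta d$. Every overlay of $\theta b,\theta d$ arises in this way from an overlay of $b,d$.

PROOF: Let $b[\mathbf a]=d[\mathbf c]$. Applying $\theta$ shows that $\theta b,\theta d$ are compatible. By (2),

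$$\theta b=(\theta h)[\bar z_l.\theta u_l]_l,\qquad \theta d=(\theta h)[\bar z_l.\theta v_l]_l.$$

For each $l$, one of $\theta u_l,\theta v_l$ is a hole. Hence the frontier of $\theta b,\theta d$ consists exactly of the locations of the holes of $\theta h$. At $e_l(\bar w)$, the frontier pair is $(\theta u_l,\theta v_l)$ with $\bar z_l$ renamed to $\bar w$. By Lemma 4(1), every $e_l$ occurs in $\theta h$, and $\bar z_l$ lists exactly the free names of $(\theta u_l,\theta v_l)$.

It remains to show that these $k$ pairs are dissimilar. Choose the bound names of $b,d$ fresh for $\mathbf a,\mathbf c$. Comparing $b[\mathbf a]$ and $d[\mathbf c]$ at the frontier gives

$$u_l[\mathbf a]=v_l[\mathbf c]\qquad(1\le l\le k).\tag{3}$$

This equation survives any injective renaming of $\bar z_l$ to names fresh for $\mathbf a,\mathbf c$.

Suppose that the images of pairs $l$ and $m$ are similar. Since $\theta$ preserves free names and commutes with renaming, we may rename pair $l$ so that

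$$\theta u_l=\theta u_m,\qquad \theta v_l=\theta v_m.$$

Its free names are now those of pair $m$, so (3) still holds. By symmetry, assume that $v_l$ is a hole. Then $v_m=v_l$ by Lemma 4(1), and (3) gives

$$u_l[\mathbf a]=v_l[\mathbf c]=v_m[\mathbf c]=u_m[\mathbf a].$$

Lemma 11 yields $u_l=u_m$. The original pairs were therefore similar, so $l=m$.

The last assertion follows because the choices of order in Definition 9 are the same before and after applying $\theta$. ∎

### The Lift Algorithm

Let $E$ be a finite set of equations between configurations, and let $V$ be a finite set of variables that includes those of $E$. A substitution *solves* $E$ if it makes the two sides of each equation equal. Write $\mu\sqsupseteq_V\sigma$ if $\theta\mu$ agrees with $\sigma$ on $V$ for some proper $\theta$. Here $\mu$ and $\sigma$ need not themselves be proper.

A *clash* of two different configurations is found as follows. While the two terms have the same root symbol, pass to a pair of corresponding arguments that differ, using the same bound names. The pair $(s,t)$ at which this stops is the clash. By Lemma 4(3), a proper substitution that equates the two configurations also equates $s$ and $t$. If such a substitution exists, then by Lemma 4(1) neither $s$ nor $t$ is a name, and their roots are not both constants.

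**Algorithm 1 (Lift)**

*Input:* $E$, $V$, and a solution $\sigma$ of $E$.

*Output:* A solution $\mu$ of $E$.

*Procedure:*

1. Set $\mu(F):=Abs(\sigma(F))$ for each $F\in V$. Throughout, $W$ denotes the set of variables occurring in the bodies $\mu(F)$, $F\in V$, and $\theta$ maps each member of $W$ to its value.
2. While some equation of $\mu E$ has different sides, take a clash $(s,t)$ of those sides and do the following.
   - 2.1 Suppose one root is a variable $F$ and the other is a constant $g$. Write $\theta(F)=g(\bar z_i.u_i)_i$, and put $\delta(F):=g(\bar z_i.Abs(u_i))_i$.
   - 2.2 Otherwise the roots are distinct variables $F,G$. Compute an overlay $(h;\bar z_l,u_l,v_l)_l$ of $\theta(F),\theta(G)$. Create a fresh variable $H$ with value $h$, and put
   $$\delta(F):=H(\bar z_l.Abs(u_l))_l,\qquad \delta(G):=H(\bar z_l.Abs(v_l))_l.$$
   - 2.3 Set $\mu:=\delta\mu$, where $\delta$ changes no other variable.
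3. Output $\mu$.

**Theorem 13** Lift halts after at most $\sum_{F\in V}|\sigma(F)|$ rounds. Its output $\mu$ solves $E$ and satisfies $\mu\sqsupseteq_V\sigma$. For every solution $\mu'$ of $E$,

$$\mu'\sqsupseteq_V\sigma\quad\text{implies}\quad\mu\sqsupseteq_V\mu'.$$

The running time is polynomial in the total written length $N$ of $E$, of $\sigma E$, and of the bodies $\sigma(F)$, $F\in V$.

PROOF: Fix a solution $\mu'$ and a proper $\theta'$ with $\theta'\mu'=\sigma$ on $V$. The algorithm does not depend on them. We prove that the following statements hold before each round.

- (A) $\theta$ is proper, and $\theta\mu=\sigma$ on $V$.
- (B) There is a proper $\nu$ with $\nu\mu=\mu'$ on $V$ and $\theta'\nu=\theta$ on $W$.

After step 1, (A) holds by Definition 7. Statement (B) follows from Lemma 8, applied to $\theta'(\mu'(F))=\sigma(F)$ for each $F\in V$.

Assume (A) and (B). Then $\theta$ and $\nu$ are proper solutions of $\mu E$, so

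$$\theta s=\theta t,\qquad \nu s=\nu t.$$

The first equation shows that the round is well defined. One of the two cases applies; in case 2.1 the root of $\theta(F)$ is $g$; and in case 2.2 the two bodies are compatible.

The substitution $\delta$ is proper, because $Abs$ preserves free names and parameters. Let $\theta^+$ map the variables present after the round to their values. Definition 7 and equation (2) give $\theta^+\delta=\theta$ on $W$. This preserves (A).

For (B), we construct a proper $\nu^+$ such that $\nu^+\delta=\nu$ on $W$, and $\theta'\nu^+=\theta^+$ on the new set of variables. On variables not replaced by $\delta$, let it agree with $\nu$.

In case 2.1, the equation $\nu s=\nu t$ shows that $\nu(F)=g(\bar z_i.u'_i)_i$ for some terms $u'_i$. Since $\theta'\nu(F)=\theta(F)$, we have $\theta'u'_i=u_i$. If $Abs(u_i)$ has a variable, give it the body supplied by Lemma 8. Then $\nu^+Abs(u_i)=u'_i$, and $\theta'$ maps that body to the value of the variable. These are the two required identities.

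In case 2.2, the equation $\nu s=\nu t$ shows that $\nu(F),\nu(G)$ are compatible. Their images under $\theta'$ are $\theta(F),\theta(G)$. By Lemma 12, they have an overlay $(h';\bar z_l,u'_l,v'_l)_l$ with

$$\theta'h'=h,\qquad \theta'u'_l=u_l,\qquad \theta'v'_l=v_l.$$

Put $\nu^+(H)=h'$, and use Lemma 8 for the variables of $Abs(u_l)$ and $Abs(v_l)$. Then $\theta'\nu^+=\theta^+$ on all the new variables. Moreover,

$$\nu^+\delta(F)=h'[\bar z_l.u'_l]_l=\nu(F),\qquad \nu^+\delta(G)=h'[\bar z_l.v'_l]_l=\nu(G).$$

This preserves (B).

For termination, consider $\sum_{K\in W}|\theta(K)|$. Initially it equals $\sum_{F\in V}|\sigma(F)|$. Case 2.1 decreases it by one. In case 2.2, equation (2) gives

$$|\theta(F)|+|\theta(G)|\ \ge\ 2|h|+\sum_l(|u_l|+|v_l|),$$

while the new variables contribute $|h|+\sum_l(|u_l|+|v_l|)$. The sum thus decreases by at least $|h|\ge1$. On termination $\mu$ solves $E$, and (A) and (B) give the two assertions about $\sqsupseteq_V$.

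Finally we bound the data. By (A) and Lemma 4(2), $\mu E$ and the bodies $\mu(F)$ have at most $N$ nodes in total. For each $K\in W$, a filling of $\theta(K)$ occurs in some $\sigma(F)$. So $\theta(K)$ has at most $N$ nodes and binds at most $N$ names. Since it is proper, $K$ has at most $N$ arguments, each binding at most $N$ names. All the data therefore have polynomial length. A round consists of traversals, comparisons up to renaming, and an application of the proper substitution $\delta$, whose result obeys the same bounds. Each takes polynomial time. ∎

## Second-Order Term-Rewriting Systems

Our rules include those of combinatory reduction systems [10], but their left sides need not be patterns. We represent a rewriting step by a proof term, as in [19]: a special constant marks the redex and holds the matching substitution.

**Definition 14** A *rule* is a pair $r=\langle\alpha,\beta\rangle$ of configurations of the same sort whose variables $X_1,\dots,X_k$ bind no names in their arguments. For each rule we introduce a *rule constant*, also written $r$. It has $k$ arguments, of which the $j$th binds one name for each argument of $X_j$. Rule constants never occur in rules or in the bodies of substitutions.

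A *step* is a configuration $p$ containing exactly one occurrence of a rule constant, say in the subterm $r(\bar w_1.u_1,\dots,\bar w_k.u_k)$. The $u_j$ may contain names bound above this subterm.

The *source* $src(p)$ is obtained by replacing the subterm with an instance of $\alpha$. In that instance, each $X_j(\bar t)$ is replaced, recursively and without capture, by $u_j$ with $\bar t$ put for $\bar w_j$. The *target* $tgt(p)$ is obtained in the same way from $\beta$. We write $src(p)\Rightarrow tgt(p)$. ∎

In the lambda calculus, $src$ and $tgt$ substitute the closed terms $\lambda\bar X.\alpha$ and $\lambda\bar X.\beta$ for $r$. They are thus defined for any number of rule constants. Since the bodies of a substitution $\theta$ contain no rule constants,

$$src(\theta p)=\theta\,src(p),\qquad tgt(\theta p)=\theta\,tgt(p).\tag{4}$$

**Example 15** [LC] All of $\beta$-reduction is the single rule

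$$beta=\langle(\lambda z.X(z))\cdot Y,\ X(Y)\rangle.$$

The step $\lambda w.beta(z.\,z\cdot z,\ w)$ has source $\lambda w.(\lambda z.z\cdot z)\cdot w$ and target $\lambda w.w\cdot w$. ∎

**Definition 16** A *computation* is a list $\gamma=(p_1,\dots,p_n)$ of steps, $n\ge1$, with $tgt(p_i)=src(p_{i+1})$ for $i<n$. Its *macro-rule* is $\langle src(p_1),tgt(p_n)\rangle$. Computations are ordered by $\sqsupseteq$. A computation is *principal* if every computation that properly generalizes it is a variant of it. ∎

A macro-rule is sound under every substitution $\theta$, proper or not. Indeed, $\theta p_i$ contains zero or more rule constants, none below another. Rewriting at them in turn gives $\theta\,src(p_i)\Rightarrow^*\theta\,tgt(p_i)$. Properness is used only to compare explanations.

## The AL-P Algorithm

AL-1 stretches a term until the location of the next redex exists in it. AL-P instead represents the whole context of the redex by one variable.

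**Definition 17** Write a step as

$$p=C[\bar z.\,r(\bar w_j.u_j)_j],$$

where $\bar z$ lists the names free in the subterm with root $r$, and $C$ is a body with a single hole. If $C$ is non-trivial, put

$$Skel(p)=K\big(\bar z.\,r(\bar w_j.Abs(u_j))_j\big),$$

where $K$ is a fresh variable with value $C$. If $C$ is trivial, then $\bar z$ is empty, and we put $Skel(p)=r(\bar w_j.Abs(u_j))_j$. ∎

Let $\sigma$ map each variable of $Skel(p)$ to its value. Then $\sigma$ is proper and $\sigma\,Skel(p)=p$.

**Lemma 18** Let $p'$ be a step, and let $\theta'p'=p$ with $\theta'$ proper. There is a substitution $\mu'$ such that $\mu'Skel(p)=p'$, and $\theta'\mu'=\sigma$ on the variables of $Skel(p)$.

PROOF: Decompose $p'=C'[\bar z'.r'(\bar w_j.u'_j)_j]$ as in Definition 17. Then

$$p=(\theta'C')[\bar z'.r'(\bar w_j.\theta'u'_j)_j].$$

Since $p$ has exactly one rule constant, $\theta'C'$ has exactly one hole and $r'=r$. By Lemma 4(1), $\bar z'$ still lists the free names of the subterm with root $r$. After renaming and reordering $\bar z'$, we therefore have $\bar z'=\bar z$, $\theta'C'=C$ and $\theta'u'_j=u_j$.

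The body $C'$ is trivial exactly when $C$ is. In the non-trivial case put $\mu'(K)=C'$. Lemma 8 supplies the bodies for the remaining variables. ∎

**Algorithm 2 (AL-P)**

*Input:* A computation $\gamma=(p_1,\dots,p_n)$.

*Output:* A computation $\hat\gamma$ and its macro-rule $\langle\hat\alpha,\hat\beta\rangle$.

*Procedure:*

1. Set $q_i:=Skel(p_i)$, using disjoint sets of variables. Let $V$ be the set of all these variables, and let $\sigma$ map them to their values.
2. Set $E:=\{\,tgt(q_i)=src(q_{i+1})\mid 1\le i<n\,\}$.
3. Set $\mu:=Lift(E,V,\sigma)$.
4. Output $\hat\gamma:=(\mu q_1,\dots,\mu q_n)$ and its macro-rule.

**Theorem 19** Let $\gamma$ be any computation of a second-order term-rewriting system. The output $\hat\gamma$ of AL-P is a computation such that

1. $\hat\gamma\sqsupseteq\gamma$;
2. $\hat\gamma\sqsupseteq\gamma'$ for every computation $\gamma'\sqsupseteq\gamma$.

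Up to variants, $\hat\gamma$ is the only principal computation that properly generalizes $\gamma$. It is computed in time polynomial in the length of $\gamma$, written out with its rules and with the sources and targets of its steps.

PROOF: We have $\sigma q_i=p_i$, so $\sigma$ solves $E$ by (4). By Theorem 13, $\mu$ solves $E$, and $\theta\mu q_i=p_i$ for all $i$ and one proper $\theta$.

Each $\mu q_i$ contains at least one rule constant, because $\theta$ introduces none. It contains at most one by Lemma 4(2). So it is a step. By (4), these steps form a computation. This proves (1).

Let $\gamma'=(p'_1,\dots,p'_n)$ be a computation with $\theta'\gamma'=\gamma$ and $\theta'$ proper. The $q_i$ have disjoint variables. Lemma 18 therefore gives one substitution $\mu'$ with $\mu'q_i=p'_i$ for all $i$ and $\theta'\mu'=\sigma$ on $V$. Since $\gamma'$ is a computation, $\mu'$ solves $E$ by (4). Theorem 13 gives a proper $\nu$ with $\nu\mu=\mu'$ on $V$. Hence $\nu\hat\gamma=\gamma'$, which proves (2).

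If $\gamma'\sqsupseteq\hat\gamma$, then $\gamma'\sqsupseteq\gamma$. By (2) and Lemma 6, $\gamma'$ is a variant of $\hat\gamma$. So $\hat\gamma$ is principal. Any other principal computation above $\gamma$ is below $\hat\gamma$ by (2), and is therefore a variant of it.

Finally, $\sigma E$ consists of sources and targets of steps of $\gamma$, and the values of $\sigma$ are parts of those steps. Since $\sigma$ is proper, $E$ has no more nodes than $\sigma E$. The time bound now follows from Theorem 13. ∎

Thus the principal computations, taken up to variants, partition all computations into their classes of proper instances. Any member of a class suffices to learn the whole class.

**Corollary 20**

1. For a computation in a typed-term rewriting system of [11], the rule returned by AL-1 is a proper instance of $\langle\hat\alpha,\hat\beta\rangle$.
2. Let $\theta\gamma'=\gamma$, where $\gamma'$ is a computation and $\theta$ is arbitrary. Form $\gamma''$ from $\gamma'$ by performing only the collapses that $\theta$ performs and deleting only the arguments that $\theta$ discards. Then $\hat\gamma\sqsupseteq\gamma''$.

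PROOF: (1) AL-1 builds a computation along the given path that has the example as a first-order instance, and returns its macro-rule. First-order substitutions are proper, so Theorem 19(2) applies.

(2) Formally, $\gamma''=\pi\gamma'$, where $\pi(F)=Abs(\theta(F))$ for each variable $F$ of $\gamma'$. Mapping the new variables to their values is a proper substitution that takes $\gamma''$ to $\gamma$. As in the preceding proof, $\gamma''$ is a computation. Apply Theorem 19(2). ∎

**Example 21** [FO] For the computation in the introduction, the skeletons are $r_1(A)$ and $G(r_2(U))$. They give the equation

$$plus(A,A)=G(pred(succ(U))).$$

Case 2.1 replaces $G$ by $plus(K(x),B)$. The remaining rounds identify both $A$ and $B$ with $K(pred(succ(U)))$, up to renaming. The output is rule (1) for every $k\ge1$. It is strictly more general than each of the rules found by AL-1. ∎

**Example 22** [LC] With $D$ as in Example 10, consider

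$$(\lambda z.g(z\cdot0,z,z))\cdot D\ \Rightarrow\ g(D\cdot0,D,D)\ \Rightarrow\ g(pair(0,0),D,D).$$

The skeletons are $beta(z.F(z),A)$ and $G(beta(w.K(w),U))$. The equation is

$$F(A)=G((\lambda w.K(w))\cdot U).$$

The first round computes the overlay of Example 10. It replaces $F$ by $H(P(x),x)$ and $G$ by $H(y,Q)$. The final rule is

$$(\lambda z.H(z\cdot U,\,z))\cdot(\lambda w.K(w))\ \to\ H\big(K(U),\,\lambda w.K(w)\big).$$

It passes a function and evaluates one call of it. It retains neither the depth of that call, nor the number of other uses of the function, nor the structure of the function's body. ∎

**Example 23** [EFS] The counterexample in [11] uses the rules

$$p(cX_3X_4)\to p(X_3bX_4),\qquad p(aX_1babX_2)\to true$$

and the goal $p(caababba)$. The matches $X_3=aaba$, $X_3=aab$ and $X_3=aa$ give three computations. AL-P returns the left sides

$$p(caUbaV),\qquad p(caUabV),\qquad p(caUbabV),$$

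respectively. The last two computations pass through the same configurations, so the ground match must be part of the example. No choice among general unifiers need be recorded. For strings, this is the content of Lentin's theorem. ∎

## The Size of the Learned Rule

Call a rule $\langle\alpha,\beta\rangle$ *left-linear* if the root of $\alpha$ is a constant and each variable of the rule occurs exactly once in $\alpha$, with distinct names as its arguments. Define its *weight* as follows: each occurrence in $\alpha$ of a constant with $m$ arguments contributes $m+1$. The rule $beta$ is left-linear and has weight $3+2=5$.

**Theorem 24** Suppose that the steps of $\gamma$ use left-linear rules of weights $\omega_1,\dots,\omega_n$. Then

$$|\hat\alpha|\le1+\omega_1+\dots+\omega_n.$$

In particular, $|\hat\alpha|\le5n+1$ for any $n$ steps of $\beta$-reduction.

PROOF: Let $\tau_i=src(p_i)$, and let $\alpha_i$ be the left side of the $i$th rule. Give each symbol occurrence of $\tau_1$ its own label, and carry the labels through the computation. Symbols in the context of a redex, or in the parts matched by rule variables, keep their labels in all copies. Constants contributed by right sides are unlabelled. Left-linearity makes this unambiguous.

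Call a label, and its occurrence in $\tau_1$, *used* if in some step $i$ a symbol with that label is matched by a constant of $\alpha_i$. Divide the unused symbol occurrences of $\tau_1$ into maximal connected *regions*. Each constant occurrence of an $\alpha_i$ uses at most one label. The top of each region is the root of $\tau_1$ or a child of a used occurrence. Hence the used occurrences and the regions together number at most $1+\sum_i\omega_i$.

Replace each region by a fresh variable with one argument for every edge leaving the region downwards. That argument binds all the names whose binders lie in the region and whose scopes include the edge. Let $\theta$ map the variable back to its labelled region, with a separate parameter at each such edge. We obtain a configuration $\tau'_1$ with

$$\theta\tau'_1=\tau_1,\qquad |\tau'_1|\le1+\sum_i\omega_i.$$

The substitution $\theta$ is proper, and each of its bodies uses each parameter exactly once.

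We now replay the computation from $\tau'_1$. Suppose that $\theta\tau'_i=\tau_i$, labels included. Each constant occurrence of $\tau'_i$ has exactly one copy in $\tau_i$. All other symbol occurrences of $\tau_i$ lie in copies of regions and have unused labels. The root of the $i$th redex is unlabelled or has a used label. The redex is therefore the unique image $\theta s$ of a subterm occurrence $s$ in $\tau'_i$.

Compare $s$ with $\alpha_i$ from the root down.

- Where $\alpha_i$ has a constant, $s$ cannot have a variable, since its image would have an unused label. So $s$ has the same constant.
- Where $\alpha_i$ has a name, $s$ has that name, by Lemma 4(1).
- Where $\alpha_i$ has $X(\bar w)$, the subterm of $s$ has the same free names as its image. Of the names bound in $\alpha_i$, it therefore uses only those in $\bar w$.

No variable is repeated in $\alpha_i$, so $s$ is a redex. Rewriting it is a step $p'_i$ with source $\tau'_i$ and $\theta p'_i=p_i$. By (4), $\tau'_{i+1}=tgt(p'_i)$ maps to $tgt(p_i)$, labels included.

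Erasing the labels gives a computation $\gamma'\sqsupseteq\gamma$ that starts from $\tau'_1$. By Theorem 19 and Lemma 4(2), $|\hat\alpha|\le|\tau'_1|$. ∎

The bound counts symbols and not names. Without binders it bounds the whole term.

**Corollary 25** Fix a first-order language with finitely many sorts and constants, and a finite sequence of left-linear first-order rules. On first-order computations that use this sequence, AL-P has only finitely many outputs up to variants.

PROOF: A proper body for a variable that binds a name must itself contain a binder. So no variable of $\hat\alpha$ binds a name, and $\hat\alpha$ contains no names. Theorem 24 leaves finitely many possibilities for $\hat\alpha$ up to variants. A step with a left-linear rule is determined by its source, rule and location. Each possibility therefore starts only finitely many computations with the given sequence. ∎

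The example in the introduction shows that AL-1 lacks this property even for two steps.

**Example 26** [FO] Left-linearity is needed in Theorem 24. Starting from $f(g^k(0))$, apply the rules

$$f(X)\to eq(X,g(X)),\qquad 0\to g(0),\qquad eq(Y,Y)\to0,$$

using the second rule in the left argument of $eq$. A proper generalization must start from $f(C[0])$, where $C$ has one hole and $C[g(0)]=g(C[0])$. Induction on $C$ shows that $C=g^j(x)$ for some $j$. The example forces $j=k$. Thus $|\hat\alpha|=k+2$ for this fixed sequence of three rules. ∎

## Counterexamples: Weaker Notions of Substitution

We now show that the restrictions on substitutions are needed, and that Theorem 19 does not extend to arbitrary equational theories.

**Theorem 27** Make any one of the following changes to the definition of $\sqsupseteq$.

1. Allow trivial bodies, with or without allowing omitted parameters.
2. Allow non-trivial bodies that omit parameters.
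3. Allow arbitrary terms as arguments of holes, while still requiring a body to have a root symbol and to contain all its parameters.
4. Identify terms, here and in the definition of a computation, modulo commutativity of a constant $+$.

Then some two-step computation $\gamma$ has generalizations $\gamma_1,\gamma_2$ such that no computation generalizes both. In particular, $\gamma$ has no most general generalization.

PROOF: (1) Take $r=\langle f(X),X\rangle$ and $r'=\langle Y,g(Y)\rangle$. Put

$$\gamma=(r(0),r'(0)),\quad \gamma_1=(r(K(U)),K(r'(U))),\quad \gamma_2=(K(r(U)),r'(K(U))).$$

The substitution $K\mapsto x$, $U\mapsto0$ maps both $\gamma_1$ and $\gamma_2$ to $\gamma$.

Suppose that $(p,p')$ is a computation and $\theta_j(p,p')=\gamma_j$ for $j=1,2$. The steps $p,p'$ arise from the same configuration by inserting a unary mark $r$ or $r'$. Insert both marks to obtain a term $t$, placing $r$ above $r'$ if their locations coincide. Erasing a mark commutes with substitution. Consequently

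$$\theta_1t=r(K(r'(U))),\qquad \theta_2t=r'(K(r(U))).$$

Bodies contain no marks, and holes have only names as arguments. So one mark can lie below the other in an instance of $t$ only if it does so in $t$. Each mark would then lie below the other in $t$, which is impossible.

(2) Take the rules

$$f(z.M(z),X,Y)\to eq(M(X),M(Y)),\qquad eq(Z,Z)\to0.$$

Let $\gamma,\gamma_1,\gamma_2$ apply them at the root, starting respectively from

$$f(z.g(0),0,0),\qquad f(z.U,A,B),\qquad f(z.K(z),A,A).$$

Both $\gamma_1$ and $\gamma_2$ generalize $\gamma$. For $\gamma_2$, give $K$ the body $g(0)$.

Since bodies have root symbols, a common generalization must also rewrite at the root. It starts from some $f(z.u,s,t)$, where putting $s$ or $t$ for $z$ in $u$ gives the same result. Substitution creates no free names, so having $\gamma_2$ as an instance forces $z$ to occur in $u$. Then $s=t$, and $\gamma_1$ is not an instance.

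(3) Use the same rules, $\gamma$ and $\gamma_1$. Let $\gamma_2$ start from $f(z.K(w.U,z),A,A)$. Give $K$ the body $g(x_1(x_2))$, and map $U$ and $A$ to $0$. This takes $\gamma_2$ to $\gamma$. The argument in (2) applies unchanged.

(4) Take $r=\langle f(X,Y),X+Y\rangle$ and $r'=\langle X+Y,g(X,Y)\rangle$. Put

$$\gamma=(r(0,0),r'(0,0)),\quad \gamma_1=(r(A,B),r'(A,B)),\quad \gamma_2=(r(A,B),r'(B,A)).$$

A common generalization has the form $(r(s,t),r'(s',t'))$ with $s+t=s'+t'$. If $(s',t')=(s,t)$, then $\gamma_2$ is not an instance. If $(s',t')=(t,s)$, then $\gamma_1$ is not an instance. ∎

## Conclusions

A most general explanation can exist where most general unifiers do not. In second-order rewriting, the example determines how each clash must be resolved, and all its proper generalizations resolve the clash in the same way. This gives one polynomial-time algorithm for first-order systems, string patterns and the lambda calculus. Its rules are at least as general as those of AL-1, and a single one can replace infinitely many of them.

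We have not treated rule variables that take functions as arguments. Theorem 27(3) shows that the most direct extension of our ordering to that setting fails, and we do not know whether another ordering succeeds. Nor have we studied utility. Applying a learned rule requires matching with context variables, and that cost must be weighed against the smaller number of rules to be stored.
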